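# Overlaying Masks to Reduce Bias: Near-Minimax Richardson-SGD under Arbitrary Missingness Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Richardson-SGD method of Genans and Scornet lowers the bias of gradients computed on imputed data by hiding extra entries and extrapolating. Its guarantees require independent missingness indicators, and they describe vanishing missingness rates in fixed dimension. We remove these restrictions and determine how far a model-agnostic method can go. The idea is to *overlay whole masks*, which cancels the bias to any order under any dependence. For strongly convex risks whose gradient is $s$-Hölder in the covariates, a one-pass multilevel version has mean squared error at most of order $1/n+\sum_{m\le n}\theta_m^s/m^2$, in every dimension. Here $\theta_m$ is the smallest worst-feature missingness rate obtained by reweighting the $n$ rows with weights at most $1/m$. For every mask law, with vector-valued features, no estimator improves on the order $1/n+\max_m\theta_m^s/m$. The two expressions differ by a factor of at most $1+\log n$. For independent masks with common rate $p$, we find the minimax rate up to constants. In high dimension it is $p^s+1/n$, even for scalar features, and overlaying achieves this bound for every dependent, unknown mask law with rates at most $p$.

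## 1 Introduction

Covariates often go missing in a structured way. A device failure removes several measurements at once, a split questionnaire skips one module per respondent, and merged databases record different variables. Such data can be Missing Completely at Random (MCAR) in the sense of Rubin [18] while the missingness indicators are strongly dependent and no row is complete.

**Framework.** We estimate the minimizer of the complete-data risk from incomplete training rows. The covariate distribution is unknown. We look for methods that access the loss only through gradient evaluations, and we compare them with all estimators, including those designed for the loss at hand.

**Handling missing data in parametric models.** Complete-case analysis and augmented inverse probability weighting [17] apply to general losses but rely on complete rows. Berrett [3] characterizes the efficient asymptotic variance of mean functionals under general patterns, in fixed dimension and with a positive fraction of complete rows. We study finite samples in which complete rows may be rare or absent.

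**Related work: SGD with missing data.** Under independent masks, corrections are known for particular models: least squares [15, 20], Ising models [9], well-specified logistic regression [4] and margin halfspaces [13]. The last two papers also prove matching lower bounds. These constructions use a polynomial or product form of the estimating function.

The closest work is that of Genans and Scornet [7], which covers general losses. Let $\mathbf p$ be the vector of missingness rates. They thin the observed entries and combine gradients from $k$ missingness scales. With (conditionally) independent indicators, this gives bias $O(\|\mathbf p\|^k)$ and one-pass error $O(\|\mathbf p\|^{2k})+O(1/n)$ as $\mathbf p\to0$. Taking more scales than there are incomplete features removes the bias, at a cost in variance. The constants depend on the dimension, the rates must be known or estimated, and no lower bound is given. They leave dependent masks, notably anticorrelated ones, as an open problem.

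**Related work: tools.** Adding corruption in order to undo it goes back to SIMEX [6]; see also [16]. The operator $I-(I-T)^k$ used below is that of iterated bootstrap bias correction [10, 11]. Our dimension-free bound for it adapts the interpolation and Faà di Bruno argument of Koltchinskii and Zhilova [12]. Telescoping across accuracy levels is the principle of multilevel Monte Carlo [8]. Our lower bounds use Shamir's secret sharing [19], and one of them uses the Fourier method developed for its leakage resilience [2]. Distributions that partial observations cannot distinguish also underlie the lower bounds of [4, 5, 13].

**Contributions.**

*Gradient-bias structure.* Overlaying masks attains the orders of [7] for any loss and imputation rule, without independence. Under MCAR, the mask law need not be known. For $s$-Hölder gradients, the squared bias is at most of order $p^s$, where $p=\|\mathbf p\|_\infty$, in every dimension (Section 3).

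*Multilevel Richardson-SGD.* We reweight the rows at several levels and couple consecutive levels, so that a few well-observed rows can correct the bias left by all the others (Section 4).

*Theory for one-pass SGD.* The method is minimax up to a logarithmic factor for each mask law and each fixed mask matrix, when features are vector-valued (Theorem 1). We obtain rates up to constants for homogeneous independent masks, for an anticorrelated design, and for the error that remains with infinite data (Theorem 2).

## 2 Setting

**Covariates and notation.** Let $X=(X_1,\dots,X_d)$, where each feature $X_j\in\mathbb R^b$ is observed or missing as a whole. Scalar features have $b=1$. Larger $b$ describes encoded categorical variables or modalities. For $A\subseteq[d]$, the vector $x_A$ is $x$ with the features outside $A$ set to zero. Norms are Euclidean, and derivatives carry the operator norm. The constants $c_s,C_s>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $s$.

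**Supervised learning and SGD.** Let $W$ be a closed convex subset of a Euclidean space. Put $L(w)=\mathbb E\,\ell(w;X,Y)$ and $g=\nabla_w\ell$. We assume that $\nabla L(w)=\mathbb E\,g(w;X,Y)$ and that $L$ is $\alpha$-strongly convex on $W$, with minimizer $w^\star$. From any $w_0\in W$, we iterate

$$w_i=\mathrm{Proj}_W\Big(w_{i-1}-\frac{2}{\alpha(i+1)}\,\hat g_i(w_{i-1})\Big).\tag{1}$$

**Missing covariates and imputation.** A mask $M\subseteq[d]$ is the set of missing features, and the learner sees $(M,X_{M^c},Y)$. Let $G(S)$ be the gradient at $w$ after hiding and imputing the features in $S$. The imputation rule treats each row separately, may use independent randomness $\xi$, and does not alter complete rows. Thus $G(\varnothing)=g(w;X,Y)$, and $G(S)$ is computable whenever $S\supseteq M$.

**Missingness mechanisms.** The $n$ pairs $(X,Y)$ are i.i.d. We consider three designs, none of which restricts the dependence within a mask.

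- *Random design.* The masks are i.i.d. with law $\mu$, independent of the data. The law is known unless stated otherwise.
- *Fixed design.* The masks $M_1,\dots,M_n$ are deterministic, and $\mu$ is their empirical law. By conditioning, upper bounds here apply to any unknown MCAR mechanism, even one that is dependent across rows.
- *MAR design.* Rows are i.i.d. Given $(X,Y)$, the mask has a known law $\mu_V$, where $V$ is an always-observed part of $(X,Y)$. This includes the independent scalable Missing at Random model of [7].

For a law $\nu$ on masks, define its worst-feature rate

$$\pi(\nu)=\max_{j\in[d]}\nu\{A:j\in A\}.$$

We set $p=\pi(\mu)$, or $p=\operatorname{ess\,sup}\pi(\mu_V)$ in the MAR design.

**Assumption 1 (smoothness $s>0$).** Let $k=\lceil s\rceil$ and $\gamma=s-k+1$. We have $\|X\|\le1$. For all $w\in W$ and all $y$, the map $f=g(w;\cdot,y)$ is of class $C^{k-1}$ and satisfies, on the unit ball,

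$$\|D^if(x)\|\le K,\qquad \|D^if(x)-D^if(x')\|\le K\|x-x'\|^\gamma,\qquad 0\le i<k.$$

Under this assumption we always take $k=\lceil s\rceil$ and use zero imputation, $G(S)=g(w;X_{S^c},Y)$. For bounded $W$ and $Y$, linear, logistic and Poisson regression satisfy it for every $s$, with $K$ independent of $d$ and $b$.

**Minimax risk.** In the random and fixed designs, let

$$\mathcal E_n(\mu)=\sup_{(W,\ell)}\ \inf_{\hat w}\ \sup_P\ \mathbb E\|\hat w-w^\star\|^2.$$

The suprema run over losses and data laws satisfying the above conditions with $K=\alpha=1$. The estimator may depend on both the loss and $\mu$.

## 3 Structure of the missingness bias under dependent masks

Thinning aims to produce a mask law at a larger scale, which need not exist under dependence. A union of independent masks always exists. We therefore extrapolate in the number of masks in the union.

Define $(Z_AG)(S)=G(S\cup A)$ and $T_\nu=\mathbb E_{A\sim\nu}Z_A$. Since $Z_AZ_B=Z_{A\cup B}$, all these operators commute. For independent $A_1,\dots,A_k\sim\nu$, put

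$$\hat Q_\nu=\sum_{r=1}^k(-1)^{r-1}\binom kr Z_{A_1\cup\dots\cup A_{r-1}},\qquad \hat R_\nu=\prod_{r=1}^k(I-Z_{A_r}).$$

Write $Q_\nu$ and $R_\nu$ for their expectations. Independence and the binomial formula give

$$R_\nu=(I-T_\nu)^k,\qquad T_\nu Q_\nu=I-R_\nu.\tag{2}$$

The *overlay gradient* is $\hat g^{[k]}=(\hat Q_\mu G)(M)$, with $\mu_V$ in place of $\mu$ in the MAR design. It uses $k$ gradient evaluations. For $k=2$ it equals $2G(M)-G(M\cup A_1)$. By (2),

$$\mathbb E[\hat g^{[k]}\mid X,Y,\xi]=g(w;X,Y)-(R_\mu G)(\varnothing).\tag{3}$$

**Proposition 1 (size of the remainder).** *Fix $(w,x,y,\xi)$ and any law $\nu$.*

*(i) For every loss, imputation rule and $k\ge1$,*
$$\|(R_\nu G)(\varnothing)\|\le\big(2\nu\{A\ne\varnothing\}\big)^k\max_S\|G(S)\|.$$

*(ii) Under Assumption 1, for every $S\subseteq[d]$,*
$$\mathbb E\|(\hat R_\nu G)(S)\|^2\le (k!\,K)^2\,\pi(\nu)^s.$$

**Corollary 1 (debiasing without independence).** *In the random or MAR design, run (1) for one pass with $\hat g^{[k]}$.*

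*(i) Let $\Gamma^2=\sup_{w\in W}\mathbb E\max_S\|G(S)\|^2$, and suppose that $\mathbb P(M\ne\varnothing\mid X,Y)\le\varepsilon$. Then*
$$\mathbb E\|w_n-w^\star\|^2\le\frac{\Gamma^2}{\alpha^2}\Big((2\varepsilon)^{2k}+\frac{4^{k+1}}n\Big).$$

*(ii) Under Assumption 1,*
$$\mathbb E\|w_n-w^\star\|^2\le\frac{K^2}{\alpha^2}\Big((k!)^2p^s+\frac{4^{k+1}}n\Big).$$

*In the random design with unknown $\mu$ and $n\ge k$, the auxiliary masks can be borrowed from other rows. Both bounds then hold for the last iterate with $n/k$ in place of $n$.*

Under MCAR one can take $\varepsilon=\|\mathbf p\|_1$. Under scalable MAR with bounded intensities, $\varepsilon=O(\|\mathbf p\|)$. Part (i) thus extends the rate of [7] to dependent masks, at every order. Borrowing masks also removes the error due to estimating $\mathbf p$. Part (ii) remains informative when $dp$ is large. The proofs are in Appendix B.

## 4 Multilevel Richardson-SGD

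The bound $p^s$ ignores that some rows may be much better observed than others. Concentrating on those rows reduces bias and increases variance.

**Missingness profile.** We measure this trade-off by

$$\theta_m=\theta_m(\mu)=\min\Big\{\pi(\nu):\ \nu\text{ a probability law},\ \nu\le\frac nm\,\mu\Big\},\qquad m=1,\dots,n.\tag{4}$$

In the fixed design, (4) is a linear program: choose row weights that sum to one, each at most $1/m$, to minimize the largest weighted missingness rate of a feature. We have $\theta_1\le\dots\le\theta_n=p$.

**Levels.** Let $H=\lfloor\log_2n\rfloor$. For $0\le h\le H$, let $\nu_h$ attain (4) at $m=2^h$, choosing the minimizer of least Euclidean norm. Its density $\rho_h=d\nu_h/d\mu$ is at most $n2^{-h}$. We abbreviate $\hat Q_{\nu_h}$ to $\hat Q_h$, and likewise for the other operators.

**Multilevel gradient.** Given a lowest level $h_0$, draw all the operators $\hat Q_h$ and $\hat R_h$, $h_0\le h\le H$, independently. Set $\hat R_{H+1}=I$ and $\hat R_{h_0-1}=0$, and define

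$$\hat g^{\mathrm{ML}}=\sum_{h=h_0}^H\rho_h(M)\,\big[\hat Q_h(\hat R_{h+1}-\hat R_{h-1})G\big](M).\tag{5}$$

This uses at most $k2^{k+1}(H+1)$ values $G(S)$, all with $S\supseteq M$. Each large weight $\rho_h$ multiplies remainders from the neighbouring levels, which Proposition 1(ii) controls.

**The algorithm.** In the random design, run (1) over the $n$ rows using (5) with $h_0=0$. In the MAR design, do the same with levels computed from $\mu_V$.

In the fixed design, give row $i$ the weights $a_h(i)=\rho_h(M_i)/n$ and repeat the following $\lceil n/4\rceil$ times. Here $U$ is the set of unused rows.

1. *Available levels.* Put $\kappa_h=\sum_{i\in U}a_h(i)$. Let $h_0\ge 0$ be the smallest index such that $\kappa_h\ge1/2$ for all $h_0\le h\le H$.
2. *Current laws.* For this step, use the empirical law of $(M_i)_{i\in U}$ in place of $\mu$, and $\kappa_h^{-1}\sum_{i\in U}a_h(i)\delta_{M_i}$ in place of $\nu_h$, with the corresponding densities.
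3. *Update.* Draw a row uniformly from $U$, apply (1) with (5), and remove that row from $U$.

The index $h_0$ exists because $a_H(i)\le2/n$ and fewer than $n/4$ rows have been used. In all designs, $\hat w$ denotes the last iterate.

## 5 Theory of multilevel Richardson-SGD

### 5.1 Bias and variance

**Proposition 2.** *Suppose Assumption 1 holds, fix $(w,x,y)$, and let $M\sim\mu$. Let $\nu_{h_0},\dots,\nu_H$ be any laws with $\rho_h\le2n2^{-h}$ and $\pi(\nu_h)\le2t_h$, where $t_{h_0}\le\dots\le t_{H+1}=1$. Then*

$$\|\mathbb E\hat g^{\mathrm{ML}}-g(w;x,y)\|^2\lesssim K^2t_{h_0}^s,\qquad \mathbb E\|\hat g^{\mathrm{ML}}\|^2\lesssim K^2n\sum_{h=h_0}^H2^{-h}t_{h+1}^s.$$

The bias is that of the most selective level. The variance cost $n2^{-h}$ of each level is reduced by the factor $t_{h+1}^s$.

### 5.2 One-pass SGD convergence and optimality

**Theorem 1 (main result).** *Let $s>0$, let $n,d\ge1$, and consider any random or fixed design.*

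*(a) Under Assumption 1, for every $b\ge1$, multilevel Richardson-SGD satisfies*

$$\mathbb E\|\hat w-w^\star\|^2\le C_s\frac{K^2}{\alpha^2}\Big(\frac1n+\sum_{m=1}^n\frac{\theta_m^s}{m^2}\Big).\tag{6}$$

*The bound also holds in the MAR design, with $\mathbb E[\theta_m(\mu_V)^s]$ in place of $\theta_m^s$.*

*(b) If $b\ge b_d:=4d\log_2(2d)$, then*

$$\mathcal E_n(\mu)\ge c_s\Big(\frac1n+\max_{1\le m\le n}\frac{\theta_m^s}{m}\Big).\tag{7}$$

*In particular, for $b\ge b_d$ the method is minimax up to a factor $C_s(1+\log n)$ for every $\mu$.*

The proofs are in Appendices C and D. We have $\theta_m\le p$ for all $m$, and $\theta_m=0$ when $m\le n\mu\{\varnothing\}$. Hence (6) implies

$$\mathbb E\|\hat w-w^\star\|^2\lesssim\frac{K^2}{\alpha^2}\Big(\frac1n+\frac{p^s}{1+n\mu\{\varnothing\}}\Big).$$

There is therefore no bias floor when complete rows have positive probability, and the complete-case term $1/(n\mu\{\varnothing\})$ is multiplied by $p^s$.

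The full bound can be much smaller. Suppose that $n_0$ rows each miss a single feature, evenly across features. Then $\theta_m\le1/d$ for $m\le n_0$. The error is at most of order $d^{-s}+1/n_0$, however incomplete the other rows are.

### 5.3 Exact rates

**Theorem 2.** *Consider the random design.*

*(a) Independent masks. If features are missing independently with probability $p\in(0,1)$ and $b\ge b_d$, then for all $n$ and $d$,*

$$\mathcal E_n(\mu)\asymp\frac1n+\max_{1\le r\le d}\frac{(r/d)^s}{1+n\,\mathbb P(\mathrm{Bin}(d,p)<r)}.$$

*(b) Scalar features. For $b=1$, we have $\mathcal E_n(\mu)\asymp p^s+1/n$ in each of the following cases:*

- *exactly one uniformly chosen feature is missing, so that $p=1/d$;*
- *features are missing independently with probability $p\in(0,1)$, and $d\ge Cp^{-3}\log^2(8n)$ for a universal constant $C$.*

*(c) Infinite data. Let $\tau$ be the minimum of $\sum_jv_j$ over $v\ge0$ such that $\sum_{j\in A}v_j\ge1$ for every $A$ in the support of $\mu$. Set $\tau=\infty$ if $\mu\{\varnothing\}>0$. For $b\ge b_d$,*
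$$\lim_{n\to\infty}\mathcal E_n(\mu)\asymp\tau^{-s}.$$

*(d) The logarithm can occur. For $s=1$, $d=n$ and $b\ge b_d$, there is a law $\mu$ with $\max_m\theta_m/m\le1/n$ and $\mathcal E_n(\mu)\asymp(1+\log n)/n$.*

The second case of (b) lies within the model of [7]. It shows that, in high dimension, no imputation rule or order of extrapolation can remove the floor $p^s$ uniformly over losses. By Corollary 1(ii), allowing the mask law to be dependent and unknown then costs only a constant factor. Part (d) shows that the sum in (6) cannot be replaced by the maximum in (7). The proof is in Appendix E.

## 6 Conclusion

Overlaying masks extends Richardson debiasing to arbitrary dependence between missingness indicators. Combined with multilevel reweighting, it gives a one-pass method whose error is governed by the profile $(\theta_m)$. The same profile determines the minimax risk up to a logarithm.

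The lower bounds are worst-case over smooth losses, so a particular model may allow faster rates. For general mask laws they require vector-valued features, and we prove scalar versions only in the two cases of Theorem 2(b). A scalar characterization for every mask law, and the treatment of unknown MAR mechanisms, are not addressed here.

## Appendix A. Technical preliminaries

The following lemma is a version of standard SGD bounds [1, 14].

**Lemma A.1.** *In (1), let $\beta_i=\mathbb E[\hat g_i(w_{i-1})\mid\text{past}]-\nabla L(w_{i-1})$. If $\mathbb E\|\beta_i\|^2\le B_1^2$ and $\mathbb E\|\hat g_i(w_{i-1})\|^2\le B_2^2$ for $1\le i\le N$, then*

$$\mathbb E\|w_N-w^\star\|^2\le\frac{B_1^2}{\alpha^2}+\frac{4B_2^2}{\alpha^2(N+1)}.$$

*Proof.* Put $e_i=\mathbb E\|w_i-w^\star\|^2$ and $\eta_i=2/(\alpha(i+1))$. Strong convexity and optimality of $w^\star$ give $\langle\nabla L(w),w-w^\star\rangle\ge\alpha\|w-w^\star\|^2$. Also, $2|\langle\beta_i,v\rangle|\le\alpha\|v\|^2+\|\beta_i\|^2/\alpha$ for every $v$. Since projection is nonexpansive,

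$$e_i\le(1-\alpha\eta_i)e_{i-1}+\eta_iB_1^2/\alpha+\eta_i^2B_2^2.$$

Multiplying by $i(i+1)$ gives

$$i(i+1)e_i\le(i-1)i\,e_{i-1}+(2iB_1^2+4B_2^2)/\alpha^2.$$

Sum over $i\le N$ and divide by $N(N+1)$. ∎

## Appendix B. Proofs for the missingness bias

### B.1 Proof of Proposition 1

**Part (i).** If some $A_r$ is empty, then $\hat R_\nu=0$. Otherwise $(\hat R_\nu G)(\varnothing)$ is a signed sum of $2^k$ values of $G$. The second case has probability $\nu\{A\ne\varnothing\}^k$.

**Part (ii).** Let $f=g(w;\cdot,y)$, $z=x_{S^c}$ and $z'=z-z_{A_k}$. For nonempty $J\subseteq[k]$, put $A_J=\bigcap_{r\in J}A_r$ and $\zeta_J=\|z_{A_J}\|$.

*Step 1: Interpolation.* Let $\Pi_Av=v_A$. For $\lambda\in[0,1]^{k-1}$, define

$$\Phi(\lambda)=\prod_{r<k}(I-\lambda_r\Pi_{A_r}).$$

This matrix is diagonal with entries in $[0,1]$, so it preserves the unit ball. Its mixed derivative in the variables of $J\subseteq[k-1]$ satisfies $\|\partial_J\Phi(\lambda)v\|\le\|v_{A_J}\|$.

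We have $(\hat R_\nu G)(S)=F(z)-F(z')$, where

$$
\begin{aligned}
F(v)&=\sum_{e\in\{0,1\}^{k-1}}(-1)^{|e|}f(\Phi(e)v)\\
&=(-1)^{k-1}\int_{[0,1]^{k-1}}\sum_{\mathcal J}D^{|\mathcal J|}f(\Phi(\lambda)v)\big[\partial_J\Phi(\lambda)v:J\in\mathcal J\big]\,d\lambda .
\end{aligned}
$$

Here $\mathcal J$ runs over the partitions of $[k-1]$. The second equality follows from the fundamental theorem of calculus in each variable and Faà di Bruno's formula. For $k=1$ it reads $F=f$.

*Step 2: The last difference.* Fix $\mathcal J$ and $\lambda$. Replace $z$ by $z'$ first in the point of evaluation, and then in each argument in turn. We have $\|z-z'\|=\zeta_{\{k\}}$, $\|(z-z')_{A_J}\|=\zeta_{J\cup\{k\}}$ and $\|z'_{A_J}\|\le\zeta_J$. By Assumption 1, the term indexed by $\mathcal J$ changes by at most

$$K\zeta_{\{k\}}^\gamma\prod_{J\in\mathcal J}\zeta_J+K\sum_{J\in\mathcal J}\zeta_{J\cup\{k\}}\prod_{J'\in\mathcal J\setminus\{J\}}\zeta_{J'}.\tag{8}$$

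*Step 3: Averaging.* Since the $k$ masks are independent,

$$\mathbb E\zeta_J^2=\sum_j\|z_j\|^2\,\nu\{A:j\in A\}^{|J|}\le\pi(\nu)^{|J|}.$$

Jensen's inequality also gives $\mathbb E\zeta_{\{k\}}^{2\gamma}\le\pi(\nu)^\gamma$. Within each product in (8), the factors depend on disjoint sets of masks and are therefore independent. The first product has $L^2$ norm at most $\pi(\nu)^{(k-1+\gamma)/2}=\pi(\nu)^{s/2}$. Each of the others has $L^2$ norm at most $\pi(\nu)^{k/2}\le\pi(\nu)^{s/2}$.

There are at most $(k-1)!$ partitions, each contributing at most $k$ products. Minkowski's inequality completes the proof. ∎

### B.2 Proof of Corollary 1

We have $\|\hat g^{[k]}\|\le2^k\max_S\|G(S)\|$. By (3) and Proposition 1, Lemma A.1 applies with $(B_1,B_2)=((2\varepsilon)^k\Gamma,\,2^k\Gamma)$ in case (i), and with $(B_1,B_2)=(k!Kp^{s/2},\,2^kK)$ in case (ii).

If $\mu$ is unknown, form $N=\lfloor n/k\rfloor$ disjoint groups of $k$ rows. In each group, the first row supplies the observation and the others supply $A_1,\dots,A_{k-1}$. The gradient has the same law as before, and $N+1>n/k$. ∎

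## Appendix C. Proofs for multilevel Richardson-SGD

### C.1 Proof of Proposition 2

*Bias.* For any set function $F$, we have $\mathbb E[\rho_h(M)F(M)]=(T_hF)(\varnothing)$. By independence and (2), the mean of (5) is obtained by applying

$$\sum_{h=h_0}^H(I-R_h)(R_{h+1}-R_{h-1})$$

to $G$ and evaluating at $\varnothing$. Regrouping the terms, this operator equals

$$(I-R_H)+\sum_{h=h_0}^{H-1}\big[(I-R_h)R_{h+1}-(I-R_{h+1})R_h\big].$$

The operators commute, so each bracket is $R_{h+1}-R_h$. The whole expression telescopes to $I-R_{h_0}$. Proposition 1(ii) and Jensen's inequality give the bias bound.

*Second moment.* The absolute values of the coefficients of $\hat Q_h$ sum to less than $2^k$. Condition on $M$ and $\hat Q_h$, and apply Proposition 1(ii) to $\hat R_{h\pm1}$. For $\hat R_{H+1}=I$, use $\|G\|\le K$ instead. Given $M$, the $h$-th bracket in (5) thus has $L^2$ norm at most $C_sKt_{h+1}^{s/2}$. By Minkowski's inequality,

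$$\mathbb E\|\hat g^{\mathrm{ML}}\|^2\lesssim K^2\,\mathbb E\Big(\sum_h\rho_h(M)\,t_{h+1}^{s/2}\Big)^2.$$

Each density has mean one, so $\mathbb E[\rho_h\rho_{h'}]\le2n2^{-\max(h,h')}$. With $v_h=2^{-h/2}t_{h+1}^{s/2}$, the last expectation is at most

$$2n\sum_{h,h'}2^{-|h-h'|/2}v_hv_{h'}\le12n\sum_hv_h^2.$$

Here we used $2v_hv_{h'}\le v_h^2+v_{h'}^2$ and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. ∎

### C.2 Proof of Theorem 1(a)

Set $t_h=\theta_{2^h}$ for $h\le H$, $t_{H+1}=1$, and $\Sigma=\sum_{h=0}^{H+1}2^{-h}t_h^s$. For $h<H$, monotonicity of the profile gives

$$\sum_{2^h\le m<2^{h+1}}\theta_m^s/m^2\ge2^{-h}t_h^s/4.$$

The last two terms of $\Sigma$ total at most $3/n$. Hence

$$\Sigma\le\frac3n+4\sum_{m=1}^n\frac{\theta_m^s}{m^2}.$$

The algorithm makes at least $n/4$ steps. It is therefore enough to verify the hypotheses of Lemma A.1 with $B_1^2\lesssim K^2\Sigma$ and $B_2^2\lesssim K^2n\Sigma$.

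*Random and MAR designs.* Apply Proposition 2 with $h_0=0$, conditionally on the past and on the current $(X,Y)$. Then average, using Jensen's inequality for the bias. In the MAR design the $t_h$ depend on $V$, and the same argument gives $\mathbb E\Sigma$ in place of $\Sigma$.

*Fixed design.* Given the past, the selected row is uniform on $U$. Its data have the original law and are independent of its index. For $h\ge h_0$, restriction to $U$ and renormalization at most double $\pi(\nu_h)$. The new density is $|U|\rho_h/(n\kappa_h)\le2\rho_h$. Proposition 2 therefore gives the required second moment, together with $\mathbb E\|\beta_i\|^2\lesssim K^2\,\mathbb E\,t_{h_0}^s$.

It remains to control $h_0$. The used rows form a uniformly random subset of size less than $n/4$, so $\mathbb E\kappa_h>3/4$. Their indicators have nonpositive covariances, and $a_h(i)\le2^{-h}$. Hence

$$\operatorname{Var}(\kappa_h)\le\tfrac14\sum_ia_h(i)^2\le2^{-h}/4.$$

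Chebyshev's inequality gives $\mathbb P(\kappa_h<1/2)\le4\cdot2^{-h}$. If $h_0=h\ge1$, then $\kappa_{h-1}<1/2$. Thus $\mathbb P(h_0=h)\le8\cdot2^{-h}$ for every $h\ge0$, and $\mathbb E\,t_{h_0}^s\le8\Sigma$. ∎

## Appendix D. Proof of the lower bound

### D.1 Reduction to testing

All hard instances have a constant response, $W=[-1/2,1/2]$, and

$$\ell(w;x)=\tfrac12(w-f(x))^2,\tag{9}$$

where $f$ obeys the bounds of Assumption 1 with constant $1/2$. This loss is admissible with $K=\alpha=1$, and $w^\star=\mathbb Ef(X)$.

We use Le Cam's two-point bound in the following form. If two targets differ by $\Delta$ and the laws of the observed samples are within total variation $1/2$, then every estimator has mean squared error at least $\Delta^2/16$ under one of them. By Pinsker's inequality, Kullback–Leibler divergence at most $1/4$ is sufficient.

**Lemma D.1.** *Let $P_0,P_1$ have disjoint finite supports in the unit ball. Suppose that distinct points in the union of the supports are at distance at least $\delta\in(0,1]$.*

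*(i) If the observed samples under $P_0$ and $P_1$ are within total variation $1/2$, then $\mathcal E_n(\mu)\gtrsim\delta^{2s}$.*

*(ii) Call a mask $A$ blind if $X_{A^c}$ has the same law under $P_0$ and $P_1$. Then*

$$\mathcal E_n(\mu)\gtrsim\frac{\delta^{2s}}{1+n\mu\{A\text{ is not blind}\}}.$$

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Put

$$f(x)=c\,\delta^s\sum_{z\in\operatorname{supp}P_1}\psi\big(9\|x-z\|^2/\delta^2\big).$$

The summands have disjoint supports. The first two derivatives of $\|x\|^2$ have norm at most $2$ on the unit ball, and its higher derivatives vanish. Hence $\|D^if\|\le C_sc\,\delta^{s-i}$ for $i\le k$, in every dimension. For $i<k$, it follows that

$$\|D^if(x)-D^if(x')\|\le2C_sc\,\delta^{s-i}\min\{1,\|x-x'\|/\delta\}\le2C_sc\,\|x-x'\|^\gamma.$$

A small $c$, depending only on $s$, makes (9) admissible. Under $P_\lambda=(1-\lambda)P_0+\lambda P_1$, the target is $c\delta^s\lambda$. Comparing $\lambda=0$ with $\lambda=1$ proves (i).

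For (ii), let $m$ be the denominator in the statement. Compare $\lambda=1/2+1/(4\sqrt m)$ with $1/2$. A row with a blind mask contributes no divergence. By data processing, any other row contributes at most

$$\mathrm{KL}\big(\mathrm{Ber}(\lambda)\,\|\,\mathrm{Ber}(1/2)\big)\le4(\lambda-1/2)^2=\frac1{4m}.$$

The total is at most $1/4$ in both designs, and the targets differ by $c\delta^s/(4\sqrt m)$. ∎

Taking point masses at zero and at a unit vector gives, for every $\mu$ and $b$,

$$\mathcal E_n(\mu)\gtrsim1/n.\tag{10}$$

### D.2 Hiding one bit among the features

Let $q$ be prime, let $1\le r\le N\le q$, and fix $N$ distinct points of $\mathbb F_q$. For $\sigma\in\{0,1\}$, consider the polynomials of degree at most $N-r$ whose coefficient of degree $N-r$ equals $\sigma$. Let $\mathcal C_\sigma(N,r)\subseteq\mathbb F_q^N$ be the set of their evaluation vectors. Interpolation and counting roots give two properties [19].

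- **(P1)** Any $N-r$ coordinates of a uniform word of $\mathcal C_\sigma$ are independent and uniform, for either value of $\sigma$.
- **(P2)** The sets $\mathcal C_0$ and $\mathcal C_1$ are disjoint, and distinct words of their union differ in at least $r$ coordinates.

We also use that the unit ball of $\mathbb R^b$ contains $2^b$ points at mutual distance at least $1/2$. Indeed, the balls of radius $1/2$ around a maximal such set cover the unit ball, and the claim follows by comparing volumes.

**Lemma D.2.** *Let $b\ge b_d$, let $u$ be a probability vector on $[d]$, and let $t\in(0,1]$. Writing $u(A)=\sum_{j\in A}u_j$,*

$$\mathcal E_n(\mu)\gtrsim\frac{t^s}{1+n\mu\{A:u(A)<t\}}.$$

*Proof.* Set $n_j=\lfloor2d\min(u_j/t,1)\rfloor$ and $N=\sum_jn_j$. Then $N\le\min(2d/t,\,2d^2)$. If $u(A)\ge t$, then $\sum_{j\in A}\min(u_j/t,1)\ge1$, and so

$$\sum_{j\in A}n_j\ge2d-|A|\ge d.\tag{11}$$

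In particular $N\ge d$. Choose a prime $q\in[2d^2,4d^2]$.

Draw a uniform word of $\mathcal C_\sigma(N,d)$, and partition its coordinates so that feature $j$ receives $n_j$ of them. This portion takes at most $(4d^2)^{2d}\le2^b$ values. Encode it injectively in a $1/2$-separated subset of the unit ball of $\mathbb R^b$, and multiply by $\sqrt{n_j/N}$ to obtain $X_j$. Let $P_\sigma$ be the law of $X$.

We have $\|X\|\le1$. By (P2), distinct words give points at squared distance at least $d/(4N)\ge t/8$. By (11) and (P1), every mask with $u(A)\ge t$ is blind. Apply Lemma D.1(ii) with $\delta^2=t/8$. ∎

### D.3 Proof of Theorem 1(b)

The minimax theorem for bilinear functions on compact convex sets gives

$$\theta_m=\max_u\ \min_{\nu\le(n/m)\mu}\ \mathbb E_{A\sim\nu}\,u(A),\tag{12}$$

where $u$ ranges over probability vectors on $[d]$. Suppose that $\theta_m>0$, and let $u$ attain the maximum.

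We claim that $\mu\{u(A)<\theta_m\}<m/n$. Otherwise, conditioning $\mu$ on this event would give a feasible $\nu$ with $\mathbb E_\nu u(A)<\theta_m$, contradicting (12).

Lemma D.2 with $t=\theta_m$ now gives $\mathcal E_n(\mu)\gtrsim\theta_m^s/m$. Together with (10), this proves (7). The last assertion of the theorem follows from $\sum_{m\le n}1/m\le1+\log n$. ∎

## Appendix E. Proofs of the exact rates

### E.1 Proof of Theorem 2(a)

Write $F(r)=\mathbb P(\mathrm{Bin}(d,p)<r)$ and $\phi(r)=(r/d)^s/(1+nF(r))$. The lower bound follows from (10) and Lemma D.2, with uniform $u$ and $t=r/d$.

For the upper bound, let $r_m\in\{0,\dots,d\}$ be the largest $r$ with $nF(r)<m$. Conditioning $\mu$ on $|A|\le r_m$ is feasible in (4), so $\theta_m\le r_m/d$ by symmetry. Let $\mathcal D$ be the set of powers of two in $[1,d]$. If $r_m\ge1$, some element of $\mathcal D$ lies in $(r_m/2,r_m]$. Hence

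$$\theta_m^s\le2^s\sum_{r\in\mathcal D}(r/d)^s\,\mathbf 1\{m>nF(r)\}.$$

Since $\sum_{m>a}m^{-2}\le4/(1+a)$ for $a\ge0$, we obtain $\sum_m\theta_m^s/m^2\lesssim\sum_{r\in\mathcal D}\phi(r)$. We cover $\mathcal D$ by four sets.

1. If $nF(r)\le1$, then $\phi(r)\asymp(r/d)^s$. This geometric sum is at most $C_s\max\phi$.
2. If $r\ge2dp$, Markov's inequality gives $F(r)\ge1/2$. These terms total at most $C_s/n$.
3. Suppose that $nF(r)>1$ and $s+2\le r\le dp/4$. The ratio of the binomial probabilities at $i+1$ and $i$ is $(d-i)p/((i+1)(1-p))$, which is at least $2$ when $i+1\le dp/2$. Thus $F(2r)\ge2^rF(r)$, and $\phi(2r)\le2^{s+1-r}\phi(r)\le\phi(r)/2$. These values of $r$ are consecutive in $\mathcal D$, so their terms total at most $2\max\phi$.
4. Every remaining $r$ satisfies $r<s+2$ or $dp/4<r<2dp$. There are at most $C_s$ such elements of $\mathcal D$.

Theorem 1(a) concludes the proof. ∎

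### E.2 Proof of Theorem 2(b)

The upper bound is Corollary 1(ii). In view of (10), we must show that $\mathcal E_n(\mu)\gtrsim p^s$.

If exactly one feature is missing, let $P_0$ and $P_1$ be uniform on the points of $\{\pm d^{-1/2}\}^d$ with an even and an odd number of minus signs, respectively. Every nonempty mask is blind, and Lemma D.1(ii) applies with $\delta=d^{-1/2}$. We now treat independent masks.

*Step 1: Construction.* Let $r=\lceil\log_2(8n)\rceil$ and $N=\lceil18r/p\rceil$. Choose a prime $q$ between $\lceil N/p\rceil$ and $2\lceil N/p\rceil$. Then $q\ge\max(N,p^{-2})$, and $Nq\le d$ if the constant $C$ is large enough.

Encode $v\in\mathbb F_q^N$ by $N$ groups of $q$ scalar features. In group $i$, position $v_i$ equals $N^{-1/2}$ and the other positions equal zero. All remaining features are zero. Let $P_\sigma$ be the law obtained from a uniform word of $\mathcal C_\sigma(N,r)$.

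By (P2), distinct support points have squared distance at least $2r/N\ge p/10$. By Lemma D.1(i), it suffices to show that the laws of one observed row $O$ under $P_0$ and $P_1$ are within total variation $1/(2n)$.

*Step 2: A reference law.* Let $\mathbb E_*$ denote expectation when $v$ is uniform on all of $\mathbb F_q^N$. The groups are then independent. Let $J$ be the set of groups whose nonzero entry is masked. It is determined by $O$, and $|J|\sim\mathrm{Bin}(N,p)$ whatever the law of $v$.

For $i\in J$, let $E_i\subseteq\mathbb F_q$ be the set of masked positions of group $i$. Under the reference law, $v_i$ is uniform on $E_i$ given $O$. Given $J$, we have $|E_i|-1\sim\mathrm{Bin}(q-1,p)$, and $E_i$ is uniform among sets of its size.

Put $\chi(z)=\exp(2\pi\sqrt{-1}\,z/q)$. For $a\ne0$ and a uniform set $E$ of size $e$,

$$\mathbb E\Big|\sum_{z\in E}\chi(az)\Big|^2=e-\frac{e(e-1)}{q-1}\le e.$$

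Therefore, for $i\in J$ and $a\ne0$,

$$\mathbb E_*\Big[\big|\mathbb E_*[\chi(av_i)\mid O]\big|^2\,\Big|\,J\Big]\le\mathbb E_*\big[|E_i|^{-1}\mid J\big]=\frac{1-(1-p)^q}{pq}\le q^{-1/2}.\tag{13}$$

*Step 3: Likelihood ratios.* The set $\mathcal C_\sigma$ is a coset of the linear space $\mathcal C_0$, whose orthogonal complement has $q^r$ elements. By (P1), a nonzero $a\in\mathcal C_0^\perp$ has more than $N-r$ nonzero entries, and hence fewer than $r$ zeros.

Fix $v^\sigma\in\mathcal C_\sigma$. By orthogonality of characters, the likelihood ratio of $O$ under $P_\sigma$ relative to the reference law is

$$\Lambda_\sigma=\sum_{a\in\mathcal C_0^\perp}\chi(-a\cdot v^\sigma)\prod_{i=1}^N\mathbb E_*[\chi(a_iv_i)\mid O].$$

The term $a=0$ equals one. In each other term, the factors have modulus at most one and are independent given $J$. At least $|J|-r$ of them satisfy (13). By the Cauchy–Schwarz inequality, on the event $|J|\ge9r$,

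$$\mathbb E_*\big[|\Lambda_\sigma-1|\mid J\big]\le q^{\,r-(|J|-r)/4}\le q^{-r}.$$

Since $9r\le Np/2$, Chernoff's bound gives $\mathbb P(|J|<9r)\le e^{-Np/8}\le e^{-2r}$ under both $P_0$ and $P_1$. The total variation distance is thus

$$\tfrac12\,\mathbb E_*|\Lambda_0-\Lambda_1|\le q^{-r}+e^{-2r}\le2^{1-r}\le\frac1{4n}.$$

This is the required bound. ∎

### E.3 Proof of Theorem 2(c)

The limit exists because $\mathcal E_n(\mu)$ is nonincreasing in $n$. For fixed $m$ and large $n$, every law on the support of $\mu$ is feasible in (4). Then (12) gives

$$\theta_m=\max_u\min_{A\in\operatorname{supp}\mu}u(A)=1/\tau.$$

The upper bound follows from (6) by dominated convergence. The lower bound follows from (7) with $m=1$. ∎

### E.4 Proof of Theorem 2(d)

Let $|M|$ be uniform on $\{0,\dots,n-1\}$, and let $M$ be uniform given its size. Conditioning on $|M|<m$ shows that $\theta_m\le m/n$. By (6), $\mathcal E_n(\mu)\lesssim(1+\log n)/n$.

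For the lower bound, let $\mathcal D$ be the set of powers of two in $[1,d]$, and choose a prime $q\in[d,2d]$. Independently for each $r\in\mathcal D$, draw $\sigma_r\sim\mathrm{Ber}(\lambda_r)$ and then a uniform word $v^{(r)}\in\mathcal C_{\sigma_r}(d,r)$. The tuple $(v_j^{(r)})_{r\in\mathcal D}$ takes at most $(2d)^d\le2^b$ values. Encode it in a $1/2$-separated subset of the unit ball, and multiply by $d^{-1/2}$ to obtain $X_j$.

On the support of $X$, define

$$f(X)=\frac1{16}\sum_{r\in\mathcal D}\sqrt{r/d}\;\sigma_r\in[0,1/4].$$

Suppose that $r$ is the largest index at which the bits of two support points differ. By (P2), their distance is at least $\frac12\sqrt{r/d}$. Their values of $f$ differ by at most $\frac14\sqrt{r/d}$. Thus $f$ is $\frac12$-Lipschitz on the support. Extend it by $x\mapsto\min_z\{f(z)+\|x-z\|/2\}$, where $z$ runs over the support, and truncate at $1/4$. The loss (9) is then admissible for $s=1$.

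Compare $\lambda_r=1/2+1/(4\sqrt{r|\mathcal D|})$ with $\lambda_r=1/2$, simultaneously for all $r$. By (P1), the observed part of $v^{(r)}$ does not depend on $\sigma_r$ in law when $|M|\ge r$. The words are independent, so the divergence between the observed samples is at most

$$n\sum_{r\in\mathcal D}\mathbb P(|M|<r)\,\frac1{4r|\mathcal D|}=\frac14.$$

The targets differ by $\frac1{64}\sqrt{|\mathcal D|/n}$. Le Cam's bound gives $\mathcal E_n(\mu)\gtrsim|\mathcal D|/n\asymp(1+\log n)/n$. ∎
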